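# The Complexity of Additive Classes of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Call a class of rational matrices *additive* if it is closed under nonnegative combinations and under relabeling, deleting, and inserting variables. For every additive class, we determine the complexity of the linear complementarity problem (LCP) whose matrix is a member of the class plus a positive diagonal matrix. The problem is solvable in polynomial time if the class consists of Z matrices, or of matrices that are accretive in the $\ell_p$ norm for a common $p\in[1,\infty]$. In the latter case a row scaling makes each instance convex. In every other case the problem is CLS-complete, PPAD-complete, or NP-complete, according to explicit criteria. We also prove a dichotomy for networks assembled from copies of a single $P_0$ matrix.

## INTRODUCTION

Given a rational $n\times n$ matrix $M$ and a rational vector $q$, the linear complementarity problem LCP$(M,q)$ asks for $x,y\in R^n$ with

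$$y=Mx+q,\qquad x,y\ge 0,\qquad x^Ty=0 .$$

We write $L$ for the input size. Positive definite and positive semidefinite (PSD) matrices need not be symmetric.

The general problem is NP-complete (Chung [2]). It is solvable in polynomial time for Z matrices (Cottle and Veinott [4], Mangasarian [16]) and for PSD matrices (e.g., Kojima, Mizuno, and Yoshise [12]). Ye and Pardalos [23] attached a condition number to the potential-reduction algorithm of Kojima, Megiddo, and Ye [11], and used it to find a polynomial class containing nonconvex problems. They suggested that something other than convexity may separate the easy LCPs from the hard ones.

Later work supplied further sufficient conditions. For sufficient matrices the running time is polynomial in $L$ and the handicap (Kojima, Megiddo, Noma, and Yoshise [10]). E.-Nagy and Végh [6] replaced the handicap by its infimum over row scalings, and Ma, Végh, and Vladu [15] reduced the dependence to a square root. Sumita, Kakimura, and Makino [21] studied the complexity under sparsity restrictions. The exact boundary between polynomial and hard cases is named as a fundamental open question in [6].

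We locate this boundary for all *additive* classes, with a positive diagonal term allowed in each instance. Additivity describes models in which $M$ is a weighted sum of local interactions, as in networks and finite element assembly. The PSD, Z, copositive, nonnegative, and row or column diagonally dominant matrices all form additive classes. Our results are as follows.

1. An additive class consists of $P_0$ matrices if and only if all its members are $\ell_p$-accretive for a common $p\in[1,\infty]$. The semimonotone classes have a parallel description (Theorem 1).
2. The $\ell_p$-accretive classes and the Z class are solvable in polynomial time. Every additive class that lies in none of them is CLS-complete, PPAD-complete, or NP-complete (Theorem 2).
3. Let $A$ be a $P_0$ matrix, and assemble networks from copies of $A$ in which each variable always plays the same role. The resulting LCPs are polynomial if $A+\epsilon I$ has a positive definite row scaling for every $\epsilon>0$. Otherwise they are PPAD-hard or NP-hard (Theorem 3).

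CLS is the class of continuous local search problems. It lies in PPAD and is not believed to be solvable in polynomial time. Under that belief, our results answer the question of Ye and Pardalos for additive classes. The PSD class is one point of a continuum of maximal polynomial classes. Nevertheless, apart from the Z class, each of them is polynomial because of a hidden convexity.

The form of the classification follows Schaefer's theorem [19] and its analogues for sums of local terms [5, 22]. We know of no earlier classification of this kind for additive classes of LCPs. The emergence of $\ell_p$ in Theorem 1 resembles Krivine's theorem [13]. The Gaussian averaging in Sections 3 and 6 is a standard device of Banach space theory, and a related change-of-density result is due to Johnson and Jones [9]. Turning nonuniqueness into a hardness gadget is familiar from spin systems [20]. Our version is a Lyapunov–Schmidt reduction at a singular matrix.

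## 1. ADDITIVE CLASSES

A nonempty set $\mathcal K$ of rational square matrices, of all orders, is *additive* if it is closed under

- nonnegative rational combinations of matrices of the same order,
- simultaneous permutations of rows and columns,
- passing to principal submatrices, and bordering with a zero row and column.

The class generated by a set of matrices thus consists of the weighted sums of copies of their principal submatrices, placed on arbitrary variables. In Sections 4 and 6 the variables may carry *types*, which permutations must preserve. Elsewhere there is a single type.

Let $\mathcal K^+$ be the set of matrices $N+D$, where $N\in\mathcal K$ and $D$ is a rational positive diagonal matrix. The problem LCP$(\mathcal K)$ is to solve LCP$(N+D,q)$, or to report that it has no solution. Membership of $N$ in $\mathcal K$ is a promise. Each of our hardness proofs builds $N$ explicitly from finitely many fixed members of $\mathcal K$. Hence, for a finitely generated class, one may instead require the input to list the summands.

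We will use the following observation. A matrix stays in $\mathcal K^+$ if we change its diagonal slightly, or add small positive multiples of the off-diagonal parts of $2\times2$ members of $\mathcal K$. The term $D$ absorbs the discrepancy on the diagonal.

For $1\le p<\infty$, define $J_p(u)_i=\operatorname{sgn}(u_i)|u_i|^{p-1}$, with value $0$ when $u_i=0$. Define $J_\infty(u)_i=\operatorname{sgn}(u_i)$ if $|u_i|=\|u\|_\infty$, and $J_\infty(u)_i=0$ otherwise. Among rational matrices, let

$$\mathcal A_p=\{A: J_p(u)^TAu\ge0\text{ for all }u\},\qquad \mathcal C_p=\{A: J_p(u)^TAu\ge0\text{ for all }u\ge0\}.$$

These classes are additive. The members of $\mathcal A_p$ are the *$\ell_p$-accretive* matrices (cf. Lumer and Phillips [14]). The class $\mathcal A_2$ is the PSD class, and $\mathcal C_2$ is the copositive class. The classes $\mathcal A_1$ and $\mathcal A_\infty$ consist of the column and the row diagonally dominant matrices, respectively, with nonnegative diagonal.

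We need five known facts.

**(F1)** ([3, Chapter 3].) A matrix $A$ is $P_0$ (all principal minors are nonnegative) if and only if there is no $u\neq0$ with $u_i(Au)_i<0$ throughout the support of $u$. It is *semimonotone* if there is no such $u\ge0$. Replacing $<$ by $\le$ gives the P matrices and the *strictly semimonotone* matrices. All four properties are invariant under transposition. An LCP with a strictly semimonotone matrix always has a solution.

**(F2)** (Barker, Berman, and Plemmons [1].) Call $A$ *diagonally stable* if $DA$ is positive definite for some positive diagonal $D$. This holds if and only if $AX$ has a positive diagonal entry for every nonzero symmetric PSD matrix $X$. A matrix that is both Z and P is diagonally stable.

**(F3)** LCP$(M,q)$ is solvable in polynomial time if $M$ is a Z matrix [4, 16]. The same is true if $M$ is diagonally stable, even when the scaling is not given [6, Theorem 1.5].

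**(F4)** Let BOX$(W,g)$ be the problem of finding $s\in[0,1]^m$ such that

$$(Ws+g)_i>0\Rightarrow s_i=0,\qquad (Ws+g)_i<0\Rightarrow s_i=1 .$$

It belongs to PPAD, being a piecewise linear fixed point problem [7]. It is PPAD-hard, since it includes Nash equilibrium in polymatrix games with two actions per player [18]. For symmetric $W$ it is CLS-complete (Fearnley, Goldberg, Hollender, and Savani [8]).

**(F5)** Suppose a rational linear system of size $L$ becomes feasible when its right-hand side is changed by at most $2^{-\mathrm{poly}(L)}$, for a suitable fixed polynomial. Then the system itself is feasible. Consequently, from a solution of an LCP or BOX with such a perturbation of $q$ or $g$, we obtain an exact solution by fixing its complementarity pattern and solving a linear program.

## 2. ADDITIVE CLASSES OF $P_0$ AND SEMIMONOTONE MATRICES

**THEOREM 1.** *Let $\mathcal K$ be additive. All its members are $P_0$ if and only if $\mathcal K\subseteq\mathcal A_p$ for some $p\in[1,\infty]$. All its members are semimonotone if and only if $\mathcal K\subseteq\mathcal C_p$ for some $p\in[1,\infty]$.*

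*Proof.* Sufficiency follows from (F1). We prove both converses together, with $\Sigma=\{1,-1\}$ in the first case and $\Sigma=\{1\}$ in the second.

Suppose that for every $p$ there are $A\in\mathcal K$ and $u$ with $J_p(u)^TAu<0$, where the nonzero entries of $u$ have signs in $\Sigma$. We construct $B\in\mathcal K$ and a vector $v$, with signs in $\Sigma$, such that $v_i(Bv)_i<0$ for all $i$. If some member of $\mathcal K$ has a negative diagonal entry, that entry will serve as $B$. So assume that none does.

*Step 1: finitely many tests.* A *test* is a pair $(A,u)$ in which $A\in\mathcal K$ and the entries of $u$ are nonzero, have signs in $\Sigma$, and have distinct absolute values. For a test, put

$$a_i=\operatorname{sgn}(u_i)(Au)_i,\qquad f(s)=\frac{\sum_i a_i|u_i|^s}{\sum_i|u_i|^s}.$$

At $s=+\infty$ and $s=-\infty$, let $f(s)$ be the $a_i$ belonging to the largest and the smallest $|u_i|$, respectively. Then $f$ is jointly continuous in $u$ and $s\in[-\infty,\infty]$.

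We claim that every $s$ has a test with $f(s)<0$. For $0\le s\le\infty$, take a violation for $p=s+1$, delete its zero coordinates, and perturb it slightly. When $s=\infty$, choose the perturbation so that an index of maximal modulus with $a_i<0$ becomes the unique such index.

For $s<0$, note that the violation for $p=2$ requires a negative off-diagonal term. Hence there are a $2\times2$ matrix $A\in\mathcal K$ and $\sigma\in\Sigma$ with $A_{12}\sigma<0$. For $u=(t,\sigma)$ we have $f(s)\to A_{12}\sigma$ as $t\downarrow0$. This proves the claim.

By compactness, there are tests $(A^j,u^j)$, $j=1,\dots,m$, with $\min_jf_j(s)<0$ for all $s\in[-\infty,\infty]$. This property survives small perturbations and positive rescalings of the $u^j$. We may therefore assume that

$$|u^j_i|=\beta^{k_{ij}},\qquad \min_i k_{ij}=0,$$

for one rational $\beta>1$ and integers $k_{ij}$. In the variable $z=\beta^s\in[0,\infty]$ we then have $f_j=P_j/S_j$, where

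$$P_j(z)=\sum_i a_{ij}z^{k_{ij}},\qquad S_j(z)=\sum_i z^{k_{ij}} .$$

*Step 2: a polynomial certificate.* Choose $\eta>0$ and a rational $C$ such that $\min_jf_j\le-\eta$ and $|f_j|<C$ everywhere. For a large integer $t$,

$$F=\sum_jf_j(C-f_j)^t\le-\eta(C+\eta)^t+mC^{t+1}<0\qquad\text{on }[0,\infty].$$

Put $S=\prod_jS_j^{t+1}$ and $Q_j=S(C-f_j)^t/S_j$. Each $Q_j$ is a rational polynomial, positive on $[0,\infty)$. The polynomial

$$R=\sum_jQ_jP_j=SF$$

is negative on $[0,\infty)$. Since $F(\infty)$ and $C-f_j(\infty)$ are finite and nonzero, $R$ and all the $Q_jS_j$ have the same degree as $S$.

We apply Pólya's theorem [17]. If a polynomial is positive on $[0,\infty)$, then for all large $N$ its product with $(1+z)^N$ has positive coefficients in every degree up to its own. Multiplying all the $Q_j$ by one such factor, we obtain

$$Q_j=\sum_hc_{jh}z^h\ \ (c_{jh}>0),\qquad R=\sum_jQ_jP_j=\sum_{k=0}^dR_kz^k\ \ (R_k<0),$$

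with $h+k_{ij}\le d$ whenever $c_{jh}$ occurs.

*Step 3: assembly.* Take variables $(\sigma,k)$ with $\sigma\in\Sigma$ and $0\le k\le d$, and put $v_{(\sigma,k)}=\sigma\beta^k$. For each $j$, $h$, and $\tau\in\Sigma$, place a copy of $c_{jh}\beta^{-h}A^j$ with its index $i$ on the variable

$$(\tau\operatorname{sgn}u^j_i,\ h+k_{ij}).$$

These variables are distinct for distinct $i$. Let $B\in\mathcal K$ be the sum of all the copies.

On the variables of a given copy, $v$ equals $\tau\beta^hu^j$. That copy therefore contributes $c_{jh}a_{ij}$ to $\sigma(Bv)_{(\sigma,k)}$ at the variable carrying its index $i$. For fixed $(\sigma,k)$, each triple $(i,j,h)$ with $h+k_{ij}=k$ contributes for exactly one $\tau$. Hence

$$\sigma(Bv)_{(\sigma,k)}=R_k<0 .\qquad∎$$

## 3. A FAMILY OF CLASSES SOLVABLE IN POLYNOMIAL TIME

The next proposition is immediate for $p=2$ and classical for $p=1,\infty$.

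**PROPOSITION 1.** *Every matrix in $\mathcal A_p^+$ is diagonally stable.*

*Proof.* Let $M\in\mathcal A_p^+$, and let $X\ne0$ be symmetric PSD. We check the criterion in (F2).

If $p=\infty$, choose $i$ with $X_{ii}$ maximal. Then $|X_{ji}|\le X_{ii}$ for all $j$, and strict row dominance gives $(MX)_{ii}>0$.

If $p<\infty$, let $U$ be a centered Gaussian vector with covariance $X$. When $X_{ii}>0$ we have $E[(MU)_i\mid U_i]=(MX)_{ii}U_i/X_{ii}$. Therefore

$$0<E\big[J_p(U)^TMU\big]=\sum_{i:X_{ii}>0}(MX)_{ii}\,\frac{E|U_i|^p}{X_{ii}},$$

and some $(MX)_{ii}$ is positive. ∎

**COROLLARY 1.** *One polynomial-time algorithm solves LCP$(M,q)$, or reports that it has no solution, for all $M\in\bigcup_p\mathcal A_p$. It needs neither the value of $p$ nor an added diagonal term.*

*Proof.* For rational $\delta>0$, Proposition 1 and (F3) let us compute the solution $x^\delta$ of LCP$(M+\delta I,q)$. If LCP$(M,q)$ is solvable, it has a solution $x^*$ of norm at most $2^{\mathrm{poly}(L)}$. Put $u=x^\delta-x^*$. Complementarity gives

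$$u_i(Mu+\delta u+\delta x^*)_i\le0\qquad\text{for all } i.$$

Hence $J_p(u)^T(Mu+\delta u+\delta x^*)\le0$, and so $J_p(u)^Tu\le-J_p(u)^Tx^*$. With $p'$ the conjugate exponent, the left side equals $\|J_p(u)\|_{p'}\|u\|_p$. Hölder's inequality now gives $\|u\|_p\le\|x^*\|_p$.

The vector $x^\delta$ solves LCP$(M,q+\delta x^\delta)$, and its norm is bounded independently of $\delta$. Take $\delta=2^{-\mathrm{poly}(L)}$ and apply (F5). If the resulting linear program is infeasible, LCP$(M,q)$ has no solution. ∎

## 4. HARD CLASSES

In this section the variables may have types. Norms are maximum norms, and the constants in $O(\cdot)$ depend only on fixed members of $\mathcal K^+$ and fixed gadgets built from them.

Call a matrix $A_0$ *critical* if it is singular and all its proper principal minors are positive. Its adjugate then has rank one and a positive diagonal. So there are rational vectors $r,l$ with

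$$A_0r=0,\qquad l^TA_0=0,\qquad l_ir_i>0\ \text{ for all } i .$$

**LEMMA 1.** *If some member of $\mathcal K$ is not $P_0$, then $\mathcal K^+$ contains a critical matrix.*

*Proof.* Choose $A\in\mathcal K$ and rationals $0<\delta<T$ such that $A+\delta I$ is not $P_0$ and $A+TI$ is a P matrix. Lower the diagonal entries of $A+TI$ continuously, one after another, toward those of $A+\delta I$. Stop when a principal minor first vanishes. Minors are affine in each diagonal entry, so the matrix reached is rational. Take a smallest singular principal submatrix of it. ∎

The next lemma shows that a critical matrix can act as a single variable confined to $[0,1]$.

**LEMMA 2.** *Let $A_0$ be critical, and suppose that $r$ has entries of both signs. Put $x^\circ=|r|/2$, taken componentwise. Then $A_0$ is strictly semimonotone. Moreover, for every $h$ and every solution $x$ of LCP$(A_0,\,h-A_0x^\circ)$, there is $s\in[0,1]$ such that*

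$$x=x^\circ+(s-\tfrac12)r+O(\|h\|),$$

*with $s=0$ if $l^Th>0$, and $s=1$ if $l^Th<0$.*

*Proof.* Let $\Delta=\operatorname{diag}(\Delta_i)\ge0$. As a polynomial in the $\Delta_i$, the determinant of $A_0+\Delta$ is multilinear and has no constant term. Every other multilinear monomial has a positive coefficient. In particular, the determinant vanishes only for $\Delta=0$.

Suppose $u\ge0$ is nonzero and $u_i(A_0u)_i\le0$ for all $i$. The proper principal submatrices are P matrices, so $u>0$. Then $(A_0+\Delta)u=0$ for some $\Delta\ge0$. This forces $\Delta=0$ and makes $u$ a multiple of $r$, which is impossible. Thus $A_0$ is strictly semimonotone.

Now let $x$ be a solution, and put $u=x-x^\circ$, $y=A_0u+h$, and $\Delta_i=y_i/x_i^\circ$. Complementarity gives $y=-\Delta u$, and hence $(A_0+\Delta)u=-h$. If $y\ne0$, then

$$y_i=\frac{\Delta_i\,\big(\operatorname{adj}(A_0+\Delta)\,h\big)_i}{\det(A_0+\Delta)} .$$

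Row $i$ of the adjugate does not involve $\Delta_i$. The numerator is therefore multilinear in $\Delta$, has no constant term, and has coefficients $O(\|h\|)$. Comparing it with the denominator term by term gives $y=O(\|h\|)$.

It follows that $A_0u=O(\|h\|)$, so $u=(t-\frac12)r+O(\|h\|)$ for some real $t$. In coordinates,

$$x_i=r_it+O(\|h\|)\ \ \text{if } r_i>0,\qquad x_i=|r_i|(1-t)+O(\|h\|)\ \ \text{if } r_i<0 .$$

Since $x\ge0$, the number $t$ is within $O(\|h\|)$ of $[0,1]$. Finally, $l^Ty=l^Th$. If this number is positive, some $i$ has $l_i>0$ and $y_i>0$. Then $r_i>0$ and $x_i=0$, so $t=O(\|h\|)$. If it is negative, the same argument gives $t=1+O(\|h\|)$. ∎

Let $\Lambda$ be a convex cone of rational pairs that is invariant under exchanging the two coordinates. Write BOX$_\Lambda$ for the restriction of BOX to matrices with $(W_{ij},W_{ji})\in\Lambda$ for all $i\ne j$. The diagonal of $W$ is unrestricted.

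**LEMMA 3.** *If $\Lambda$ contains a pair with a positive entry, then BOX$_\Lambda$ is CLS-hard. If it also contains a pair with unequal entries, then BOX$_\Lambda$ is PPAD-hard. A finitely generated subcone suffices in both cases.*

*Proof.* Given $(b,c),(b',c')\in\Lambda$ and $\nu>0$, we show how to simulate the contribution $\nu(-bb',-cc')$ to $(W_{ij},W_{ji})$. Take $\lambda>2\nu(|c|+|b'|)$. Add a variable $z\in[0,1]$ whose row is

$$\frac{\lambda^2}{\nu}\big(z-\tfrac12\big)+\lambda(cs_i+b's_j).$$

Add $\lambda b(z-\frac12)$ to row $i$ and $\lambda c'(z-\frac12)$ to row $j$. The new off-diagonal pairs are $\lambda(b,c)$ and $\lambda(b',c')$.

The new row is negative at $z=0$ and positive at $z=1$, so it vanishes at every solution. Eliminating $z$ produces the desired contribution, together with diagonal terms that we can cancel. Thus adjoining the pair $(-bb',-cc')$ and its mirror image to $\Lambda$ gives a problem that reduces to BOX$_\Lambda$ in polynomial time.

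Let $(b,c)\in\Lambda$ with $b>0$. If $c\ge0$, then $(b,c)+(c,b)$ is a positive multiple of $(1,1)$. If $c<0$, the operation applied to $(b,c)$ and $(c,b)$ gives such a multiple. Applying it to $(1,1)$ and $(1,1)$ then gives $(-1,-1)$, so all symmetric $W$ are available. Any pair with unequal entries, together with its mirror image and $\pm(1,1)$, generates all pairs. Now use (F4). ∎

For a critical $A_0\in\mathcal K^+$, let $\Lambda(A_0)$ be the cone generated by the pairs

$$(l_\alpha\, b\, r_\beta,\ \ l_\beta\, c\, r_\alpha).$$

Here $\alpha,\beta$ are indices of $A_0$, possibly equal, and $\begin{pmatrix}*&b\\c&*\end{pmatrix}$ is a member of $\mathcal K$ whose two indices have the types of $\alpha$ and $\beta$.

**PROPOSITION 2.** *Let $A_0\in\mathcal K^+$ be critical, with $r$ having entries of both signs. If $\Lambda(A_0)$ contains a pair with a positive entry, then LCP$(\mathcal K)$ is CLS-hard. If it also contains a pair with unequal entries, then LCP$(\mathcal K)$ is PPAD-hard.*

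*Proof.* Take an instance BOX$(W,g)$ of order $m$ over the subcone supplied by Lemma 3. We use $m$ copies of $A_0$, with variable vectors $x^1,\dots,x^m$.

Expressing each $(W_{ij},W_{ji})$ in terms of the generators gives blocks $E^{ij}$, $i\ne j$, such that $l^TE^{ij}r=W_{ij}$. These blocks are assembled from the off-diagonal parts of $2\times2$ members of $\mathcal K$. Put $E^{ii}=W_{ii}e_1e_1^T/(l_1r_1)$, so that the identity also holds for $i=j$. Consider the LCP with

$$y^i=A_0(x^i-x^\circ)+h^i,\qquad h^i=\epsilon\Big[\sum_jE^{ij}(x^j-x^\circ)+\Big(g_i+\tfrac12\sum_jW_{ij}\Big)\frac{e_1}{l_1}\Big].$$

Let $H\ge1$ bound $\|E\|$, $\|W\|$, and $\|g\|$. When $\epsilon H$ is below a small constant, the matrix of this LCP lies in $\mathcal K^+$.

The matrix is also strictly semimonotone. Indeed, by Lemma 2 and compactness there is $\theta>0$ with $\max_iu_i(A_0u)_i\ge\theta\|u\|^2$ for all $u\ge0$. The same inequality holds for a direct sum of copies of $A_0$, and we may take $\epsilon H<\theta$. Hence the LCP has a solution.

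For any solution, apply Lemma 2 to each copy to obtain $s\in[0,1]^m$. Substitution gives $\|h\|=O(\epsilon H(1+\|h\|))$, so $\|h\|=O(\epsilon H)$. Substituting once more,

$$l^Th^i/\epsilon=(Ws+g)_i+O(\epsilon H^2).$$

Thus $s$ solves BOX$(W,g')$ for some $g'=g+O(\epsilon H^2)$, and the signs of the numbers $l^Th^i$ give its complementarity pattern. Take $\epsilon=2^{-\mathrm{poly}(L)}$ and use (F5). ∎

We turn to NP-hardness. A matrix $G$ is *nondegenerate* if all its principal minors are nonzero. Then LCP$(G,q)$ has finitely many solutions, each of norm $O(\|q\|)$.

**LEMMA 4.** *Let $G\in\mathcal K^+$ be nondegenerate, and let $\alpha$ be one of its indices. Suppose $\begin{pmatrix}*&b\\c&*\end{pmatrix}\in\mathcal K$ has a second index of the type of $\alpha$. For small rational $\epsilon>0$, LCP$(G,q)$ extends by one variable, of the type of the first index, to an LCP with a nondegenerate matrix in $\mathcal K^+$. Its solutions are exactly the vectors $(x,\,1-\epsilon bx_\alpha)$, where $x$ solves LCP$(G,q)$.*

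*Proof.* With new variable $z$, set

$$y_z=z-1+\epsilon bx_\alpha,\qquad y=Gx+q+\epsilon c\,y_z\,e_\alpha .$$

As $\epsilon\to0$, the matrix tends to $G\oplus(1)$. For small $\epsilon$ it is therefore nondegenerate, lies in $\mathcal K^+$, and has uniformly bounded solutions. Then $y_z\ge0$ forces $z>0$, and hence $y_z=0$. The converse is immediate. ∎

**PROPOSITION 3.** *Suppose that the following objects exist.*

(a) *A matrix $B\in\mathcal K^+$ and a vector $l>0$ with $B^Tl<0$.*

(b) *A nondegenerate $G\in\mathcal K^+$, a rational $q$, and indices $\alpha,\beta$ of the same type, such that on the solution set of LCP$(G,q)$ the coordinate $x_\alpha$ takes at least two values and $x_\beta$ is a strictly decreasing affine function of $x_\alpha$.*

(c) *A matrix $\begin{pmatrix}*&b\\c&*\end{pmatrix}\in\mathcal K$ with $b>0$, whose indices have the types of index $1$ of $B$ and of $\alpha$, in this order.*

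*Then it is NP-hard to decide whether an instance of LCP$(\mathcal K)$ has a solution.*

*Proof.* For real $h$, the problem LCP$(B,he_1)$ has the solution $w=0$ if $h\ge0$. Conversely, any solution $w$ satisfies $-(B^Tl)^Tw\le l_1h$. So $h\ge0$ and $\|w\|=O(h)$.

Let $v_0<v_1$ be the two smallest values of $x_\alpha$ in (b), and put $t=(x_\alpha-v_0)/(v_1-v_0)$. Let $\bar t$ be the increasing affine function of $x_\beta$ that equals $1-t$ on the solution set. Every solution has $t=0$ or $t\ge1$, and the values $0$ and $1$ both occur.

Consider a 3-CNF formula with $m$ clauses, each on three distinct variables. Take a copy of LCP$(G,q)$ for each variable, and assign the values $t$ and $\bar t$ to its two literals. For each clause take a copy of LCP$(B,he_1)$, where

$$h=\frac{\eta}{m}\Big(\text{sum of the three literal values}-\frac12\Big)$$

and $\eta>0$ is a small constant. The coefficients of $h$ on the variables are positive, so they can be realized by multiples of the matrix in (c). This also adds a term $O(\eta/m)\,w_1$ to one row of each copy of $G$ involved. For small $\eta$, the full matrix lies in $\mathcal K^+$.

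A satisfying assignment gives a solution: choose solutions with $t\in\{0,1\}$ accordingly, and set every $w=0$.

Conversely, take any solution, and let $\xi$ be the largest norm of its variable blocks. Each clause block has norm $O(\eta(1+\xi)/m)$. Hence each variable block solves LCP$(G,q+\tilde q)$ for some $\tilde q=O(\eta(1+\xi))$. Nondegeneracy gives $\xi=O(1+\eta(1+\xi))$. For small $\eta$ we obtain $\xi=O(1)$ and $\tilde q=O(\eta)$.

By compactness, if the constant $\eta$ is small enough, each variable block is so close to an exact solution of LCP$(G,q)$ that its $t$ and $\bar t$ differ from the exact values by less than $1/6$. Declare the variable true when the exact value of $t$ is positive. Since $h\ge0$, every clause has a literal of value at least $1/6$, and the exact value of that literal is positive. If the literal is unnegated, its variable is true. If it is negated, the exact $t$ is less than $1$, hence equal to $0$, and its variable is false. So the formula is satisfied. ∎

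## 5. THE CLASSIFICATION

We return to a single type.

**THEOREM 2.** *Let $\mathcal K$ be additive. The complexity of LCP$(\mathcal K)$ is given by the first of the following cases that applies.*

(i) *If $\mathcal K$ consists of Z matrices, or $\mathcal K\subseteq\mathcal A_p$ for some $p\in[1,\infty]$, the problem is solvable in polynomial time.*

(ii) *If $\mathcal K\subseteq\mathcal C_p$ for some $p\in[1,\infty]$ and all its members are symmetric, a solution always exists and finding one is CLS-complete.*

(iii) *If $\mathcal K\subseteq\mathcal C_p$ for some $p\in[1,\infty]$, a solution always exists and finding one is PPAD-complete.*

(iv) *Otherwise, deciding whether a solution exists is NP-complete.*

*Proof.* Case (i) follows from (F3) and Proposition 1. In the other cases $\mathcal K$ contains a matrix $\begin{pmatrix}*&b\\c&*\end{pmatrix}$ with $b>0$. By Theorem 1, it also contains a matrix that is not $P_0$.

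In cases (ii) and (iii), every matrix in $\mathcal K^+$ is strictly semimonotone. Lemma 1 supplies a critical $A_0\in\mathcal K^+$, and its null vector $r$ must have entries of both signs. The cone $\Lambda(A_0)$ contains $l_1r_1(b,c)$. In case (iii) it also contains a pair with unequal entries. Proposition 2 gives the hardness.

For membership, let $M\in\mathcal K^+$. For each index set $S$, strict semimonotonicity shows that

$$\{x_S\ge0: M_{SS}x_S+q_S\le0\}$$

has no recession direction. All coordinates in these polytopes are therefore less than some $T=2^{\mathrm{poly}(L)}$. Consider the analogue of BOX$(M,q)$ on $[0,T]^n$. Any solution lies in the polytope belonging to its support. So it avoids the upper bounds and solves LCP$(M,q)$. Membership in PPAD, and in CLS for symmetric $M$, follows from (F4).

In case (iv), Theorem 1 gives a member of $\mathcal K$ that is not semimonotone, and its transpose is not semimonotone either. Pass to a principal submatrix and add a small multiple of $I$. This yields a nondegenerate $B\in\mathcal K^+$ and $l>0$ with $B^Tl<0$.

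Since $B$ is not a P matrix, there is a rational $u\ne0$ with $u_i(Bu)_i\le0$ for all $i$. The positive and negative parts $u^+$ and $u^-$ both solve LCP$(B,q)$ for $q=(Bu)^+-Bu^+$. Choose $\alpha$ with $u_\alpha\ne0$. Apply Lemma 4 with $b>0$, and call the new index $\beta$. The hypotheses of Proposition 3 now hold. Membership in NP follows by guessing the complementarity pattern. ∎

Theorem 1 also describes the behavior of the potential function

$$\phi(x,y)=\rho\ln(x^Ty)-\sum_j\ln(x_jy_j),\qquad y=Mx+q .$$

The condition number $\gamma(M,q)$ of [23] is the infimum of the squared norm of the scaled projected gradient of $\phi$ over a region containing the iterates. It is at least $1$ for PSD matrices when $\rho\ge2n+\sqrt{2n}$ [23, Proposition 2].

**COROLLARY 2.** *If an additive class $\mathcal K$ lies in some $\mathcal A_p$, then every instance of LCP$(\mathcal K)$ has a row scaling for which $\gamma\ge1$ when $\rho\ge2n+\sqrt{2n}$. Otherwise $\mathcal K^+$ contains a matrix $M$, of some order $n$, such that for every $\rho>n$ there is a real $q$ for which $\phi$ has an interior stationary point.*

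*Proof.* The first claim follows from Proposition 1. For the second, Theorem 1 and (F1) give $M\in\mathcal K^+$ and a vector $\pi$ with nonzero entries such that $\mu_i=-(M^T\pi)_i/\pi_i>0$ for all $i$. Changing the sign of $\pi$ if necessary, assume that it has a positive entry.

For $t\ge0$, let $x_i>0$ solve $x_i-1/(\mu_ix_i)=t\pi_i$, and put $y_i=\mu_ix_i$. Then $x^Ty=n$ at $t=0$, and $x^Ty\to\infty$ as $t\to\infty$. Choose $t$ with $x^Ty=\rho$, and set $q=y-Mx$. The gradient of $x\mapsto\phi(x,Mx+q)$ is $t(\operatorname{diag}(\mu)\pi+M^T\pi)=0$. ∎

We give two illustrations of Theorem 2.

(1) *A single interaction.* For $a>0$, let

$$B_a=\begin{pmatrix}2a&a\\2&1\end{pmatrix}.$$

For finite $p$ and $\psi(t)=\operatorname{sgn}(t)|t|^{p-1}$,

$$J_p(u)^TB_au=\big(a\psi(u_1)+\psi(u_2)\big)(2u_1+u_2).$$

The second factor changes sign at $u=(1,-2)$, so nonnegativity requires $a=2^{p-1}$. This condition is also sufficient, because $\psi$ is odd and nondecreasing. The matrix $B_a$ is never row dominant, and it lies in every $\mathcal C_p$ when $a$ is rational.

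Hence, for rational $a$, the class generated by $B_a$ is polynomial if $a\ge1$ and PPAD-complete if $a<1$. The generator is PSD only for $a=2$. Two different matrices $B_a$ and $B_{a'}$ together always generate a PPAD-complete class.

(2) *Maximality.* Let $p\ne p'$ with $p$ finite, and take $a=2^{p-1}$. For small $\epsilon>0$, every rational matrix close enough to $B_a+\epsilon I$ lies in $\mathcal A_p\setminus\mathcal A_{p'}$. The matrix $\begin{pmatrix}1&1\\0&0\end{pmatrix}$ lies in $\mathcal A_\infty$ only. So the classes $\mathcal A_p$ are pairwise incomparable, and each is incomparable with the Z class. Every additive class that properly contains one of these classes is therefore hard.

## 6. NETWORKS OF A SINGLE MATRIX

The preceding results allow any variable to occupy any position in an interaction. We now remove this symmetry. Give the indices of a rational matrix $A$ distinct types, and let $\mathcal K(A)$ be the additive class that it generates. A variable of type $i$ can then occupy only position $i$ in a copy of $A$.

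**LEMMA 5.** *If $A+\epsilon I$ is diagonally stable for every $\epsilon>0$, then so is every matrix in $\mathcal K(A)^+$. Otherwise $\mathcal K(A)$ contains a matrix that is not $P_0$.*

*Proof.* For small $\epsilon$, a given matrix in $\mathcal K(A)^+$ is a positive diagonal matrix plus a weighted sum of copies of principal submatrices of $A+\epsilon I$. Suppose $\operatorname{diag}(d)(A+\epsilon I)$ is positive definite. Multiplying every row of type $i$ by $d_i$ makes the whole sum positive definite. This proves the first claim.

For the second, (F2) gives $\epsilon>0$ and a nonzero symmetric PSD matrix $X$ with $(AX)_{ii}\le-\epsilon X_{ii}$ for all $i$. Delete the indices with $X_{ii}=0$. Let $U$ be centered Gaussian with covariance $X$, and write $U_i=\sigma_ig_i$ with $\sigma_i=\sqrt{X_{ii}}$.

For small $\eta>0$, let $\theta(t)$ be a multiple of $\eta^2$ nearest to $t$ if $\eta\le|t|\le1/\eta$, and let $\theta(t)=0$ otherwise. The random vector $V$ with $V_i=\sigma_i\theta(g_i)$ takes finitely many values. Uniformly for $\eta\le|t|\le1/\eta$,

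$$E\big[\,|\theta(g_j)-g_j|\ \big|\ g_i=t\big]=O(\eta^2).$$

This is clear if $g_j=\pm g_i$. Otherwise the conditional law of $g_j$ is Gaussian with a fixed positive variance and mean $\varrho t$, where $|\varrho|<1$. Rounding and the interval $|g_j|<\eta$ each contribute $O(\eta^2)$. The set $|g_j|>1/\eta$ lies at distance at least $(1-|\varrho|)/\eta$ from the mean, and contributes $O(\eta^2)$ as well.

Since $E[(AU)_i\mid g_i=t]=(AX)_{ii}\,t/\sigma_i$, for small $\eta$ and all such $t$ we obtain

$$\operatorname{sgn}(t)\,E[(AV)_i\mid g_i=t]\le-\epsilon\sigma_i\eta+O(\eta^2)<0 .$$

Take a variable $(i,a)$, of type $i$, for each nonzero value $a$ that $V_i$ assumes with positive probability. Put $v_{(i,a)}=a$. For each value $w$ of $V$ of positive probability, place the principal submatrix of $A$ on the support of $w$ onto the variables $(i,w_i)$, with weight $\Pr[V=w]$. The sum $B$ satisfies

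$$(Bv)_{(i,a)}=E\big[(AV)_i\,\mathbf 1_{\{V_i=a\}}\big],$$

whose sign is opposite to that of $a$. These strict inequalities persist when the weights are replaced by nearby rationals. ∎

**THEOREM 3.** *Let $A$ be a rational $P_0$ matrix. If $A+\epsilon I$ is diagonally stable for every $\epsilon>0$, then LCP$(\mathcal K(A))$ is solvable in polynomial time. Otherwise it is PPAD-hard or NP-hard.*

*Proof.* The first claim follows from Lemma 5 and (F3). For the second, Lemmas 5 and 1 give a critical matrix $A_0\in\mathcal K(A)^+$, with null vectors $r$ and $l$. Let $S$ be the set of types that occur in $A_0$. Choose an index $\alpha_i$ of $A_0$ of each type $i\in S$, and put

$$\hat A=\operatorname{diag}(l_{\alpha_i})\,A_{SS}\,\operatorname{diag}(r_{\alpha_i}).$$

This is a $P_0$ matrix, because $l_{\alpha_i}r_{\alpha_i}>0$. Its off-diagonal pairs belong to $\Lambda(A_0)$.

Suppose $\hat A$ were symmetric or a Z matrix. Then $\hat A+\epsilon I$ would be diagonally stable for all $\epsilon>0$. By a diagonal congruence, and since $l_{\alpha_i}/r_{\alpha_i}>0$, the same would hold for $A_{SS}+\epsilon I$. Lemma 5, applied to $A_{SS}$, would then make the singular matrix $A_0$ diagonally stable, which is impossible.

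Hence $\Lambda(A_0)$ contains a pair with a positive entry and a pair with unequal entries. If $r$ has entries of both signs, Proposition 2 gives PPAD-hardness.

It remains to treat the case $r,l>0$. For small rational $\delta>0$, the matrix $B=A_0-\delta I$ lies in $\mathcal K(A)^+$, is nonsingular, and has positive proper principal minors. Also $B^Tl<0$.

The solutions of LCP$(B,\delta r)$ are exactly $0$ and $r$. Indeed, a nonzero solution $x$ has $x_i(Bx)_i\le0$ for all $i$. It must therefore have full support, which gives $Bx=-\delta r$ and $x=r$. Thus every coordinate increases from the first solution to the second.

Since $\hat A$ is not a Z matrix, $A_{ij}>0$ for some distinct $i,j\in S$. Draw an arc $k\to k'$ for distinct $k,k'\in S$ whenever $A_{k'k}\ne0$, and give it the sign of that entry. A critical matrix is irreducible, so this digraph is strongly connected. Take a closed walk that begins with the arc $j\to i$, and keep the part starting at its last positive arc. This is a walk ending at $j$ whose first arc is positive and whose other arcs are negative.

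Start from a variable of $B$ of the initial type of this walk, and apply Lemma 4 successively along its arcs. The first new variable decreases from the first solution to the second, and so does each later one. The last variable $\beta$ has type $j$. Let $\alpha$ be a variable of $B$ of type $j$, and label a variable of $B$ of type $i$ as index $1$. There are only two solutions, so $x_\beta$ is a strictly decreasing affine function of $x_\alpha$. Proposition 3 gives NP-hardness. ∎

For example, for rational $a\ge0$ consider the P matrix

$$A=\begin{pmatrix}1&a&0\\0&1&a\\a&0&1\end{pmatrix}.$$

It is PSD for $a\le2$, and its networks are then solvable in polynomial time. For $a>2$, let $X=I-\frac13ee^T$, with $e$ the vector of ones. Then $(AX)_{ii}=(2-a)/3<0$, so $A+\epsilon I$ is not diagonally stable for small $\epsilon$. The matrices in $\mathcal K(A)^+$ are nonnegative with positive diagonal, and hence strictly semimonotone. So $r$ has entries of both signs in the proof above, and the membership argument of Theorem 2 applies. The networks are therefore PPAD-complete for every $a>2$.

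## 7. CONCLUDING REMARKS

For an additive class outside the Z class, Theorems 1 and 2 identify three properties, provided that CLS is not solvable in polynomial time. They are polynomial solvability of LCP$(\mathcal K)$, uniqueness of the solution of every instance, and convexity of every instance after a row scaling. A polynomial class that owes its tractability to some other mechanism must fail one of the closure properties of Section 1, or exclude some positive diagonal shifts, or restrict $q$ as the class of Ye and Pardalos does.

The P matrices are not closed under addition, and our results do not decide the complexity of the general P-matrix LCP. They do show that the problem is polynomial on every additive class of $P_0$ matrices. For classes with several types, we have treated only those generated by one $P_0$ matrix with distinct types. A full classification of typed classes remains open.
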